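# Deterministic Diffusion Samplers under Negated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running a diffusion sampler from the seeds $z$ and $-z$ tends to give negatively correlated samples. Jia et al. (2025) report this effect as universal and conjecture that an approximate odd symmetry of the score causes it. This paper resolves both points for DDIM with exact scores. With one step, the correlation is never positive. With two or more steps, it can be arbitrarily close to $+1$, even when the samples are accurate and the conjectured symmetry holds to any prescribed accuracy. The conjecture itself fails on a three-point distribution. However, the measurement that motivated it has a general explanation: along the exact probability flow, the predicted noise stays within mean squared distance $2\mathcal I$ of the seed, where $\mathcal I$ is the mutual information between clean and noisy data. The constant is optimal. For that flow we also bound the correlation of the samples by the denoising loss, although we do not determine its sign for every distribution.

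## 1 INTRODUCTION

Diffusion models (Ho et al., 2020; Song et al., 2021b) are commonly sampled with deterministic solvers, such as DDIM (Song et al., 2021a), that turn a Gaussian seed into a sample. Convergence theory describes the law of this sample. Many applications also depend on which seed produces which sample.

Antithetic sampling is one such application. Averaging the outputs for $z$ and $-z$ reduces Monte Carlo error exactly when the outputs are negatively correlated. Jia et al. (2025) observed negative correlation across datasets, architectures and schedules. They also found that the noise predictions along the two trajectories have correlation close to $-1$ until the last few steps. To explain both findings, they proposed the *symmetry conjecture*: at every noise level there is a vector $c$ for which the noise predictor satisfies
$$\epsilon(x)+\epsilon(-x)\approx 2c. \tag{1}$$

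This paper asks whether (1) is true, whether it implies negative correlation, and whether negative correlation is universal. We view these questions in terms of equivariance, as studied by Lu et al. (2025). They show that the marginals of a process constrain its drift only up to *distribution-preserving* motion, such as circulation along the level sets of a Gaussian. They also treat equivariance of individual trajectories as a separate property from invariance of the marginals.

Perfect antithetic correlation is trajectory equivariance for the group $\{I,-I\}$, up to a shift. We ask how much distribution-preserving rearrangement a sampler can hide when the data are not exactly invariant. The answer depends on the sampler.

- **The exact probability flow is constrained.** Its noise predictions are nearly equivariant under all orthogonal maps whenever the information per coordinate is small (Prop 1). The denoising loss bounds the correlation of its samples (Prop 2), and its average circulation is limited (Prop 3).
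- **DDIM can hide any rearrangement.** One step never gives positive correlation (Prop 4). With two or more steps, padding the data with zeros and changing an arbitrarily small amount of mass realizes any prescribed map from seeds to samples (Prop 5). One distribution works for all schedules with given endpoints.

Together with Example 1, this answers all three questions negatively for DDIM.

## 2 RELATED WORK

Classical guarantees for antithetic sampling assume that the output is monotone in each coordinate of the seed. Jia et al. (2025) discuss this route through the FKG inequality. They establish (1) at high noise and for symmetric data. Later applications still cite (1) as a conjecture (Shashaani et al., 2026) or take negative correlation as a hypothesis (Ruiperez-Campillo et al., 2026). Exactly invariant data are covered by Lu et al. (2025). Gaussian approximations of the score (Wang and Vastola, 2024) give affine samplers, whose correlation is $-1$.

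The exact probability flow is the transport map of Kim and Milman (2012). Khrulkov et al. (2023) conjectured that it is the optimal transport map. It would then be the gradient of a convex function, which forces nonpositive antithetic correlation. Lavenant and Santambrogio (2022) disproved that conjecture. Chewi et al. (2026) prove that the flow is stable under perturbations of a regular target.

Lin et al. (2024) and Everaert et al. (2024) document the mismatch between the Gaussian seed and the true noisy marginal at the start of sampling. Our counterexample exploits this mismatch.

In this work, the positive results assume neither symmetry nor coordinatewise monotonicity. They use the Jacobian equation of Kim and Milman (2012), the I-MMSE formula (Guo et al., 2005), and a conditional-expectation argument related to that of Liu et al. (2023). The one-step result is a direct application of Gaussian interpolation (Pitt, 1982; Hu, 1997). We include it to locate the threshold.

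## 3 PRELIMINARY

### 3.1 Denoisers and Deterministic Samplers

Let $X\sim\mu$ on $\mathbb R^d$. Throughout, $\mu$ is sub-Gaussian, meaning $\mathbb Ee^{c|X|^2}<\infty$ for some $c>0$. Let $Z\sim\gamma_d=\mathcal N(0,I)$ be independent of $X$. Dividing the variance-preserving sample $\alpha X+\sqrt{1-\alpha^2}Z$ by its noise level gives
$$Y_s=sX+Z\sim p_s,\qquad s=\alpha/\sqrt{1-\alpha^2}.$$
The exact denoiser, posterior covariance and noise predictor are
$$m_s(\zeta)=\mathbb E[X\mid Y_s=\zeta],\qquad \Sigma_s(\zeta)=\operatorname{Cov}(X\mid Y_s=\zeta),$$
$$\epsilon_s(\zeta)=\zeta-sm_s(\zeta)=\mathbb E[Z\mid Y_s=\zeta]=-\nabla\log p_s(\zeta).$$
We write $m_s^q$ when the prior is $q$. We also set
$$\mathcal I(s)=I(X;Y_s),\qquad \mathcal L(s)=\mathbb E|Z-\epsilon_s(Y_s)|^2,$$
the mutual information in nats and the optimal training loss.

Given a schedule $0<s_1<\dots<s_K$ and a seed $z\sim\gamma_d$, *DDIM* computes
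$$\zeta_1=\sqrt{1+s_1^2}\,z,\qquad \zeta_{k+1}=\zeta_k+(s_{k+1}-s_k)m_{s_k}(\zeta_k),\qquad D(z)=m_{s_K}(\zeta_K). \tag{2}$$
This is the sampler of Jia et al. (2025) in our coordinates. Some schedules add an initial level $s_0=0$, where the seed has exactly the right law. Their extra step replaces the initialization by $\zeta_1=z+s_1\mathbb EX$. We call this the *zero-signal start*.

The *exact flow* has neither initialization nor discretization error:
$$\partial_s\Phi_s(z)=m_s(\Phi_s(z)),\qquad \Phi_0(z)=z,\qquad T=\lim_{s\to\infty}\Phi_s/s. \tag{3}$$
The limit exists in $L^2$, and $T(z)\sim\mu$. The noise predicted along a trajectory is $h_s(z)=\epsilon_s(\Phi_s(z))$.

### 3.2 Equivariance and Antithetic Correlation

For a map $F$ with $\operatorname{Var}F=\mathbb E|F(z)-\mathbb EF|^2\in(0,\infty)$, define
$$\rho(F)=\frac{\mathbb E\langle F(z)-\mathbb EF,\ F(-z)-\mathbb EF\rangle}{\operatorname{Var}F}.$$
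An antithetic average has $1+\rho(F)$ times the variance of an average of two independent samples.

A density is invariant under an orthogonal map exactly when its score is equivariant (Lu et al., 2025, Lemma 1). Hence centrally symmetric data satisfy (1) exactly and give $\rho=-1$. Without symmetry, (1) fails even for very simple data.

**Example 1.** Let $\mu$ be uniform on the vertices $a_1,a_2,a_3$ of a centered equilateral triangle with $|a_j|^2=d$. Fix $s>0$, and draw $\zeta$ either from $p_s$ or from the Gaussian input law $\mathcal N(0,(1+s^2)I)$.

The posterior weights are proportional to $e^{s\langle\zeta,a_j\rangle}$. As $d\to\infty$, the gaps between these three inner products diverge in probability. So $m_s(\zeta)$ selects the vertex with the largest inner product, and $m_s(-\zeta)$ selects the one with the smallest. These two vertices sum to minus the third, which is uniformly distributed by symmetry. Therefore
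$$\inf_c\mathbb E|\epsilon_s(\zeta)+\epsilon_s(-\zeta)-2c|^2=(s^2+o(1))d,$$
while $\mathbb E|\epsilon_s(\zeta)|^2\le(1+2s^2+o(1))d$. The relative error in (1) stays bounded away from zero at every fixed noise level.

## 4 SYMMETRY OF THE EXACT FLOW

In this section, we identify the symmetry that holds without invariance of the data. All proofs are in Appx A.

The conjecture compares $\epsilon_s$ at opposite points. Two trajectories with opposite seeds need not remain opposite, and comparing $\epsilon_s$ along them gives a different answer.

**Proposition 1.** *For every $\mu$ and every $s>0$,*
$$\mathbb E|h_s(z)-z|^2\le 2\mathcal I(s)-\mathcal L(s). \tag{4}$$
*Consequently, for every orthogonal matrix $\kappa$,*
$$\mathbb E|h_s(\kappa z)-\kappa h_s(z)|^2\le 8\mathcal I(s),\qquad\text{and}\qquad \rho(h_s)\le-1+\frac{4\mathcal I(s)}d. \tag{5}$$
*The constant $2$ in (4) is optimal. The constant $4$ in (5) cannot be replaced by a number below $2$.*

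The bound on $\rho(h_s)$ starts at $-1$ and rises only as the noisy sample accumulates information. This is the shape of the curves measured by Jia et al. (2025).

For a distribution on $H$ points, $\mathcal I(s)\le\log H$. Thus the exact flow for any $50{,}000$ images in dimension $3072$ has $\rho(h_s)<-0.985$ at every noise level. Likewise, $\rho(h_s)\to-1$ in Example 1, although (1) fails there.

We next turn to the samples. For a unit vector $e$, define the directional loss and its weighted integral:
$$\ell_e(s)=\mathbb E\langle e,Z-\epsilon_s(Y_s)\rangle^2,\qquad b(e)=\int_0^\infty\frac{1-\sqrt{1-\ell_e(s)}}{s^2}\,ds.$$

**Proposition 2.** *For every unit vector $e$, we have $\mathbb E[\langle e,z\rangle\langle e,T(z)\rangle]\ge b(e)$. If $\operatorname{Var}X>0$, then for every orthonormal basis $(e_i)$,*
$$\rho(T)\le 1-\frac{2\sum_i b(e_i)^2}{\operatorname{Var}X}. \tag{6}$$
*In particular, if $X=X_0+G$ with $G$ Gaussian and independent of $X_0$, then*
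$$\rho(T)\le\frac{\operatorname{Var}X_0-\operatorname{Var}G}{\operatorname{Var}X_0+\operatorname{Var}G}. \tag{7}$$

The bound is exact for Gaussian data in an eigenbasis of the covariance. It also gives negative correlation for every Gaussian mixture with a shared covariance whose within-component variance exceeds its between-component variance. The number and positions of the components are unrestricted.

Finally, let $M=\mathbb E[zT(z)^\top]$, so that $M^\top z$ is the best linear approximation to $T(z)-\mathbb EX$. Write $M_+$ and $M_-$ for its symmetric and antisymmetric parts. Antisymmetric matrices generate the linear circulations that preserve $\gamma_d$. The next result shows that this component never dominates.

**Proposition 3.** *For every $\mu$, the Hermitian matrix $M_++\mathrm iM_-$ is positive semidefinite. Consequently, the matrices $M,M'$ of any two distributions on $\mathbb R^d$ satisfy $\operatorname{tr}(M^\top M')\ge0$.*

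Thus the linear parts of two exact flows with the same seed are nonnegatively correlated, however unrelated their data are.

## 5 SYMMETRY OF DDIM

In this section, we show that these constraints on the samples do not survive in DDIM once it takes more than one step.

### 5.1 One Step

**Proposition 4.** *If $K=1$ and $\operatorname{Var}X>0$, then $\rho(D)\le0$, with either initialization.*

The reason is that a single denoiser is the gradient of a convex function. Compositions of such gradients do not keep this structure.

### 5.2 Two or More Steps

Fix $0<\underline s<\bar s$. From now on, a *schedule* is any sequence $\underline s=s_1<\dots<s_K=\bar s$, so that $K\ge2$. Our main result is the following.

**Proposition 5.** *Let $\mu$ be a distribution on $\mathbb R^n$, let $S\in L^2(\gamma_n;\mathbb R^n)$, and let $\xi>0$. There are $d\ge n$ and a distribution*
$$\tilde\mu=(1-w)\,\mu\otimes\delta_0+w\nu\quad\text{on }\mathbb R^d,$$
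*with $\nu$ finitely supported, $w\le\xi$ and $w\int|x|^2d\nu\le\xi$, such that DDIM with the exact scores of $\tilde\mu$ satisfies*
$$\big\|D(z)-(S(z_1,\dots,z_n),0)\big\|_{L^2}\le\xi\qquad\text{for every schedule.} \tag{8}$$
*The same holds for the zero-signal start if the bound on $w\int|x|^2d\nu$ is dropped.*

Choose $S$ to transport $\gamma_n$ to $\mu$. The samples then have nearly the right law, while their dependence on the seed is otherwise arbitrary. In particular, approximate invariance of the data does not imply approximate equivariance of DDIM.

Refining the schedule does not help. By convergence of Euler's method and Fatou's lemma, (8) also holds for the continuous ODE run from $\underline s$ to $\bar s$, followed by the final denoising step.

The construction adds two rare components to the data, a *writer* and a *reader*. The writer's denoiser locates $(z_1,\dots,z_n)$ in a fine partition and records the cell as a large displacement in an auxiliary coordinate. The reader's denoiser detects this displacement and returns the value of $S$ on that cell.

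The remaining coordinates form a *clock*. On them, the sampler has slightly more variance than the true noisy marginal. This discrepancy makes the posterior favor the writer at first and the reader at the last level, despite their tiny prior weights.

Now take $\mu=\gamma_2$, and let $S$ double the polar angle while keeping the radius. This map rearranges each level circle of the Gaussian. It preserves $\gamma_2$ and satisfies $S(-z)=S(z)$.

**Corollary 1.** *For every $\beta>0$, there is a distribution $\tilde\mu$ with the following properties.*

1. *For every $s\in[\underline s,\bar s]$, the predictor $\epsilon_s$ is within $\beta$ of a linear map in $L^2(p_s)$. Also, $z\mapsto\epsilon_s(\sqrt{1+s^2}\,z)$ has antithetic correlation at most $-1+\beta$.*
2. *For every schedule, the output law of (2) is within $\beta$ of $\tilde\mu$ in $W_2$.*
3. *For every schedule, $\rho(D)\ge1-\beta$.*
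4. *The exact flow has $\rho(T)\le-1+\beta$.*

Here the conjectured symmetry holds and the samples are accurate, yet antithetic sampling nearly doubles the Monte Carlo variance.

## 6 DISCUSSION

In this paper, we studied antithetic noise as trajectory equivariance without invariant data. For DDIM with exact scores, nonpositive correlation is guaranteed for all data exactly when there is one step at a positive signal level. The symmetry conjecture is neither generally true nor sufficient for negative correlation.

For the exact flow, the two observations behind the conjecture have separate explanations. Noise predictions are nearly opposite when the noisy data carry little information per coordinate. Samples are negatively correlated when denoising is sufficiently hard relative to the variance of the data.

## A DERIVATION DETAILS

Appx A.1 develops identities for the exact flow, and Appx A.2 uses them to prove Props 1–3. Appx A.3 treats one DDIM step. Appx A.4 builds the writer and the reader, Appx A.5 combines them with a clock, and Appx A.6 proves the corollary.

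### A.1 The Liouville Equation and Its Consequences

Let $\psi_s(\theta)=\log\int e^{\langle\theta,x\rangle-s^2|x|^2/2}d\mu(x)$. This function is smooth in $(s,\theta)$ and convex in $\theta$, and
$$m_s(\zeta)=\nabla\psi_s(s\zeta),\qquad \nabla m_s=s\Sigma_s\succeq0.$$
For bounded $s$, sub-Gaussianity and Jensen's inequality give $|\psi_s(\theta)|\le C(1+|\theta|^2)$. Convexity then implies
$$|m_s(\zeta)|\le C'(1+|\zeta|). \tag{9}$$
The bound on $\psi_s(\theta\pm e_i)-\psi_s(\theta)$ controls the posterior mean of $\cosh X_i$. Since $x\mapsto\cosh\sqrt x$ is convex, it follows that $\Sigma_s$ grows at most polynomially.

By (9), the flow (3) consists of global diffeomorphisms. For a test function $\phi$,
$$\tfrac{d}{ds}\mathbb E\phi(Y_s)=\mathbb E\langle\nabla\phi(Y_s),X\rangle=\mathbb E\langle\nabla\phi(Y_s),m_s(Y_s)\rangle.$$
This is the Liouville equation for the drift $m_s$. A weakly continuous solution with a smooth, integrable drift is the push-forward of its initial law by the flow (Ambrosio et al., 2008, Prop 8.1.8). Hence $\Phi_s(z)\sim p_s$.

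Below, $\Sigma_s$ is evaluated at $\Phi_s(z)$, and $R_s=(\nabla\Phi_s(z))^{-1}$.

**Lemma 1.** *We have*
$$I-R_s=\int_0^s uR_u\Sigma_u\,du,\qquad I-R_sR_s^\top=2\int_0^s uR_u\Sigma_uR_u^\top du. \tag{10}$$
*In particular, $\|R_s\|_{\rm op}\le1$. Moreover, $\mathbb Eh_s=0$ and*
$$\mathbb E[zh_s^\top]=\mathbb ER_s,\qquad \mathbb E[h_sh_s^\top]=I-s^2\,\mathbb E\Sigma_s. \tag{11}$$

*Proof.* Differentiating (3) in $z$ gives $\partial_s\nabla\Phi_s=s\Sigma_s\nabla\Phi_s$. Thus $\partial_sR_s=-sR_s\Sigma_s$, which proves (10).

It follows that $\Phi_s^{-1}$ is 1-Lipschitz. For any smooth Lipschitz map $f$, Gaussian integration by parts gives
$$\mathbb E[f(Y_s)\epsilon_s(Y_s)^\top]=\mathbb E[f(Y_s)Z^\top]=\mathbb E\nabla f(Y_s).$$
Taking $f=\Phi_s^{-1}$ proves the first identity in (11). The remaining claims hold because $h_s(z)$ has the law of $\mathbb E[Z\mid Y_s]$, and $\operatorname{Cov}(Z\mid Y_s)=s^2\operatorname{Cov}(X\mid Y_s)$. ∎

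**Lemma 2.** *The limit $T$ exists in $L^2$ and has law $\mu$. Furthermore,*
$$M=\int_0^\infty\frac{I-\mathbb ER_s}{s^2}\,ds=\int_0^\infty\mathbb E[R_s\Sigma_s]\,ds. \tag{12}$$

*Proof.* We have $\partial_s(\Phi_s/s)=-h_s/s^2$ and $\|h_s\|_{L^2}\le\sqrt d$, so the limit exists. Its law is $\mu$ because $\Phi_s/s$ has the law of $X+Z/s$.

The map $(\Phi_s-z)/s$ has derivative $(z-h_s)/s^2$. It converges in $L^2$ to $\mathbb EX$ as $s\to0$, by (9) and dominated convergence, and to $T$ as $s\to\infty$. Pairing it with $z$ and using (11) gives the first formula.

The second formula follows from (10) and Fubini's theorem. The latter applies because $\mathbb E\operatorname{tr}\Sigma_s\le\min(\operatorname{Var}X,d/s^2)$. ∎

### A.2 The Exact Flow

**Proof of Proposition 1.** By (11),
$$\mathbb E|h_s-z|^2=2\,\mathbb E\operatorname{tr}(I-R_s)-\mathcal L(s).$$
Since $\|R_u\|_{\rm op}\le1$ and $\Sigma_u\succeq0$, we have $\operatorname{tr}(R_u\Sigma_u)\le\operatorname{tr}\Sigma_u$. The I-MMSE formula (Guo et al., 2005) states that
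$$\mathcal I(s)=\int_0^su\,\mathbb E\operatorname{tr}\Sigma_u\,du$$
for every square-integrable $X$. Together with (10), this proves (4).

Because $\kappa z\sim\gamma_d$, the triangle inequality gives
$$\mathbb E|h_s(\kappa z)-\kappa h_s(z)|^2\le8\mathcal I-4\mathcal L.$$
Taking $\kappa=-I$ yields
$$1+\rho(h_s)=\frac{\mathbb E|h_s(z)+h_s(-z)|^2}{2(d-\mathcal L)}\le\frac{4\mathcal I-2\mathcal L}{d-\mathcal L}.$$
The last ratio is at most $4\mathcal I/d$ when $\mathcal I\le d/2$. Otherwise the claimed bound is trivial.

For sharpness, let $\mu$ be uniform on $\{ae_1,\dots,ae_d\}$, so that $\mathcal I\le\log d$. The drift commutes with coordinate permutations. The flow therefore preserves each hyperplane $\{\zeta_i=\zeta_j\}$ and never changes the order of the coordinates.

Let $i^+$ and $i^-$ denote the positions of the largest and smallest coordinates. Then $(h_s(z),i^+(z),i^-(z))$ has the law of $(\epsilon_s(Y_s),i^+(Y_s),i^-(Y_s))$.

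Fix $s$ and $d$, and let $a\to\infty$. The probability that $i^+(Y_s)$ differs from the index of $X$ decays exponentially in $a^2$. Hence $\mathcal L(s)\to0$. If $g_d$ is the expected maximum of $d$ independent standard Gaussians, we obtain
$$\mathbb E\,h_s(z)_{i^+}\to0,\qquad \mathbb E\,h_s(z)_{i^-}\to-g_{d-1}.$$
Keeping only coordinate $i^+$ and applying Jensen's inequality gives $\liminf\mathbb E|h_s-z|^2\ge g_d^2$. Negating $z$ exchanges $i^+$ and $i^-$, so keeping both coordinates gives
$$\liminf\mathbb E|h_s(z)+h_s(-z)|^2\ge2g_{d-1}^2.$$
Both sharpness claims follow from $g_d^2\sim2\log d$. ∎

**Proof of Proposition 2.** By (11), $\mathbb E\langle e,h_s\rangle^2=1-\ell_e(s)$. Cauchy–Schwarz therefore gives $e^\top(\mathbb ER_s)e\le\sqrt{1-\ell_e(s)}$. Inserting this in (12) proves $e^\top Me\ge b(e)$.

Let $T_o(z)=(T(z)-T(-z))/2$. Then $\rho(T)=1-2\mathbb E|T_o|^2/\operatorname{Var}X$, and
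$$\mathbb E\langle e_i,T_o\rangle^2\ge\big(\mathbb E[\langle e_i,T_o\rangle\langle e_i,z\rangle]\big)^2=(e_i^\top Me_i)^2\ge b(e_i)^2.$$
Summing over $i$ proves (6).

For (7), take an eigenbasis of $\operatorname{Cov}G$, with eigenvalues $\lambda_i$. Revealing $X_0$ can only lower the optimal loss, so $\ell_{e_i}(s)\ge s^2\lambda_i/(1+s^2\lambda_i)$. Substituting $\sigma=1/s$ gives
$$b(e_i)\ge\int_0^\infty\Big(1-\frac\sigma{\sqrt{\sigma^2+\lambda_i}}\Big)d\sigma=\sqrt{\lambda_i}.$$
Now apply (6). ∎

**Proof of Proposition 3.** By (10) and Fubini's theorem,
$$\int_0^\infty\mathbb E[R_s\Sigma_sR_s^\top]\,ds=\frac12\int_0^\infty\frac{I-\mathbb E[R_sR_s^\top]}{s^2}\,ds\preceq M_+.$$
The inequality uses (12) and $I-RR^\top\preceq2I-R-R^\top$.

Next, (11) and $\mathbb E[(z-h_s)(z-h_s)^\top]\succeq0$ imply $s^2\mathbb E\Sigma_s\preceq2I-\mathbb ER_s-\mathbb ER_s^\top$. Hence
$$\int_0^\infty\mathbb E\Sigma_s\,ds\preceq2M_+.$$
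For $v\in\mathbb C^d$, apply Cauchy–Schwarz to the second formula in (12). The two bounds above give
$$|v^*Mv|^2\le2(v^*M_+v)^2.$$
Since $v^*M_-v$ is purely imaginary, $|v^*M_-v|\le v^*M_+v$. This proves $M_++\mathrm iM_-\succeq0$. Finally,
$$\operatorname{tr}(M^\top M')=\operatorname{tr}\big[(M_++\mathrm iM_-)(M'_++\mathrm iM'_-)\big]\ge0.\qquad∎$$

### A.3 One Step

**Proof of Proposition 4.** With either initialization, $D(z)=m_s(\tau z+c)$ for some $\tau>0$ and a fixed vector $c$. Its Jacobian is positive semidefinite and grows at most polynomially.

Let $z_r=rz+\sqrt{1-r^2}\,z'$, with $z'$ an independent seed. For $|r|<1$, Gaussian integration by parts gives
$$\tfrac d{dr}\mathbb E\langle D(z),D(z_r)\rangle=\mathbb E\operatorname{tr}\big(\nabla D(z)\nabla D(z_r)\big)\ge0.$$
Comparing $r=-1$ with $r=0$ yields $\mathbb E\langle D(z),D(-z)\rangle\le|\mathbb ED|^2$. ∎

### A.4 The Writer and the Reader

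We first allow the sampler to use two unrelated priors. Fix $\tau>0$, a prior $q_1$ on $\mathbb R^p$, and a schedule. Call a sequence
$$\zeta_1=\tau z,\qquad \zeta_{k+1}=\zeta_k+(s_{k+1}-s_k)v_k$$
*admissible* if there is an index $k_0$ with $s_{k_0}\ge(\underline s+\bar s)/2$ such that
$$|v_k-m^{q_1}_{s_k}(\zeta_k)|\le1\ \text{ for }k<k_0,\qquad |\zeta_K-\zeta_{k_0}|\le1.$$
Write $z=(y,u)$ with $y\in\mathbb R^n$.

**Lemma 3.** *For every $S\in L^2(\gamma_n;\mathbb R^n)$ and $\xi\in(0,1)$, there are $p\ge n$, finitely supported priors $q_1,q_2$ on $\mathbb R^p$, and a function $f$ with $\|f\|_{L^2(\gamma_p)}\le4\xi$, such that every admissible sequence, for every schedule, satisfies*
$$|m^{q_2}_{\bar s}(\zeta_K)-(S(y),0)|\le f(z).$$

*Proof.* **The partition.** Choose distinct points $y_1,\dots,y_J$ and values $b_1,\dots,b_J$ with
$$\|S(y)-b_{j(y)}\|_{L^2}\le\xi,$$
where $j(y)$ is the index of the point nearest to $y$. Such a choice exists: approximate $S$ by a continuous, compactly supported function, and evaluate that function on a fine net of a large ball. Let $B\ge1$ bound all $|y_j|$ and $|b_j|$, and set $\eta=\xi/(4B^2)$.

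**The priors.** Let $p=n+JH$, and index the coordinates of $u$ by $\iota=(j,i)\in[J]\times[H]$. Define
$$a_\iota=(\eta y_j,e_\iota),\qquad c_\iota=(b_j,\xi e_\iota),\qquad g_\iota(z)=u_\iota+\eta\big(\langle y,y_j\rangle-\tfrac12|y_j|^2\big).$$
The reader $q_2$ is uniform on the points $c_\iota$. The writer $q_1$ gives the point $La_\iota$ a weight proportional to
$$\exp\big(\tfrac12\underline s^2L^2|a_\iota|^2-\tfrac12\underline s\tau L\eta|y_j|^2\big).$$
We choose $H$ first and $L$ afterward.

**The good seeds.** Let $*=(j_*,i_*)$ be the almost surely unique maximizer of $g_\iota(z)$. For each $j$, the variable $\max_iu_{(j,i)}-\sqrt{2\log H}$ tends to zero in probability as $H\to\infty$. Also, $j(y)$ is almost surely the unique maximizer of $\langle y,y_j\rangle-|y_j|^2/2$. Hence $\mathbb P(j_*=j(y))\to1$.

For large $H$ and then all sufficiently large $L$, the event
$$\mathcal G=\big\{j_*=j(y),\quad |z|\le L^{1/2},\quad g_*-g_\iota\ge L^{-1/2}\text{ for all }\iota\ne*\big\}$$
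therefore satisfies $\mathbb P(\mathcal G^c)\le(\xi/2B)^2$. Fix $z\in\mathcal G$.

**Writing.** We show by induction that $|v_k-La_*|\le2$ for $k<k_0$, provided $L$ is large. Put $s=s_k$. The induction hypothesis gives
$$\zeta_k=\tau z+(s-\underline s)(La_*+r),\qquad |r|\le2,$$
which also holds for $k=1$. Under $q_1$, the log posterior odds of $*$ against $\iota\ne*$ equal
$$\underline s\tau L(g_*-g_\iota)+(s-\underline s)\big\{L^2Q_\iota+L\langle\tau z+sr,\ a_*-a_\iota\rangle\big\},$$
where
$$Q_\iota=s\langle a_*,a_*-a_\iota\rangle-\tfrac{s+\underline s}2\big(|a_*|^2-|a_\iota|^2\big)\ge s(1-2\eta^2B^2)\ge\underline s/2.$$
The second term in braces is $O(L^{3/2})$, so the braces are nonnegative for large $L$. The log odds are then at least $\underline s\tau L^{1/2}$. Since $|a_*-a_\iota|\le2$,
$$|m_s^{q_1}(\zeta_k)-La_*|\le2LJH\,e^{-\underline s\tau L^{1/2}}\le1$$
for large $L$. Admissibility completes the induction. None of the conditions on $L$ depends on the schedule.

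**Reading.** We now have $\zeta_K=tLa_*+O(L^{1/2})$, where $t=s_{k_0}-\underline s\ge(\bar s-\underline s)/2$. For $\iota\ne*$,
$$\langle a_*,c_*-c_\iota\rangle\ge\xi-2\eta B^2=\xi/2.$$
Under $q_2$, the log posterior odds of $*$ against $\iota$ are thus at least $\bar s\,tL\xi/2-O(L^{1/2})$. For large $L$, this gives $|m^{q_2}_{\bar s}(\zeta_K)-c_*|\le\xi$.

For $z\notin\mathcal G$, the reader's output still lies in the convex hull of the $c_\iota$. We may therefore take
$$f(z)=|S(y)-b_{j(y)}|+2\xi+2B\,\mathbf 1_{\mathcal G^c}(z).\qquad∎$$

### A.5 The Clock

**Proof of Proposition 5.** Since $\xi$ is arbitrary, it suffices to prove (8) with a constant multiple of $\xi$, for $\xi<1$. Apply Lemma 3 with $\tau=\sqrt{1+\underline s^2}$, and put $q_0=\mu\otimes\delta_0$ on $\mathbb R^p$.

**The distribution.** Let $V(s)=\underline s^2s^2/2$. For a large parameter $A$, set $\delta=A^{-1/2}$ and
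$$\theta_j=jA\quad(j=0,1,2),\qquad \omega_0=0,\qquad \omega_1=\tfrac12AV(\underline s),\qquad \omega_2=\omega_1+AV(\bar s-\delta/2).$$
The exponents $E_j(s)=\theta_jV(s)-\omega_j$ satisfy
$$E_0=0,\qquad E_1\ge\tfrac12AV(\underline s),\qquad E_2-E_1=A\big(V(s)-V(\bar s-\delta/2)\big).$$
Both $V$ and $V'$ are positive on $[\underline s,\bar s]$. So there is $c>0$ such that, for large $A$:

- $E_1$ exceeds both other exponents by $c\sqrt A$ throughout $[\underline s,\bar s-\delta]$;
- $E_2$ exceeds both other exponents by $c\sqrt A$ at $\bar s$.

Let $\nu_j$ be uniform on $\{\pm\sqrt{\theta_j/N}\}^N$, so that $\nu_0=\delta_0$. On $\mathbb R^{p+N}$, define
$$\tilde\mu\ \propto\ \sum_{j=0}^2e^{-\omega_j}\,q_j\otimes\nu_j.$$
The components $j=1,2$ are finitely supported. Their total mass and their contribution to the second moment are at most $\sum_{j=1}^2e^{-\omega_j}(C+\theta_j)$. This tends to zero as $A\to\infty$, uniformly in $N$.

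Write the seed as $(z,z')\in\mathbb R^p\times\mathbb R^N$ and the state as $(\zeta,\chi)$. Put
$$\Lambda_s^q(\zeta)=\int e^{s\langle\zeta,x\rangle-s^2|x|^2/2}\,dq(x).$$
The denoiser of $\tilde\mu$ is a convex combination of the pairs $(m_s^{q_j}(\zeta),m_s^{\nu_j}(\chi))$, with weights
$$\pi_j\propto e^{-\omega_j}\Lambda_s^{q_j}(\zeta)\Lambda_s^{\nu_j}(\chi). \tag{13}$$

**The clock coordinates.** We have
$$m_s^{\nu_j}(\chi)_i=\sqrt{\theta_j/N}\,\tanh\big(s\sqrt{\theta_j/N}\,\chi_i\big).$$
Whatever the weights $\pi_j$, the drift of $\chi_i$ is therefore $\chi_i$ times a number in $[0,\bar s\theta_2/N]$. At every step of every schedule,
$$\tau|z_i'|\le|\chi_i|\le e^{\bar s^2\theta_2/N}\tau|z_i'|. \tag{14}$$
For fixed $A$, it follows that the clock part of the output has $L^2$ norm $O(N^{-1/2})$.

Next,
$$\log\Lambda_s^{\nu_j}(\chi)=\sum_i\log\cosh\big(s\sqrt{\theta_j/N}\,\chi_i\big)-\tfrac12s^2\theta_j.$$
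Using $|\log\cosh x-x^2/2|\le x^4/12$ and $\tau^2-1=\underline s^2$, we get
$$\big|\log\Lambda_s^{\nu_j}(\chi)-\theta_jV(s)\big|\le\frac{\bar s^2\theta_2}2\Big|\frac{|\chi|^2}N-\tau^2\Big|+\frac{\bar s^4\theta_2^2}{12N^2}\sum_i\chi_i^4.$$
By (14) and the law of large numbers, there is an event $\mathcal E_N$, depending only on $z'$, on which this error is at most $1$ for all schedules and steps. For fixed $A$, we have $\mathbb P(\mathcal E_N)\to1$.

**The remaining coordinates.** Apply (9) to $q_0,q_1,q_2$ and use the discrete Grönwall inequality. The first $p$ coordinates of every iterate, drift and output then have norm at most $C(1+|z|)$. Here $C$ is independent of $A$, $N$ and the schedule.

Choose $r$ so large that the function $C(1+|z|)+|S(y)|$ has $L^2$ norm at most $\xi/2$ on $\{|z|>r\}$. On $\{|z|\le r\}$, the quantities $|\log\Lambda_s^{q_j}(\zeta)|$ are bounded along all trajectories by a constant $C_r$, again independent of $A$, $N$ and the schedule.

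On $\{|z|\le r\}\cap\mathcal E_N$, formula (13) now gives
$$1-\pi_1\le2e^{2C_r+2-c\sqrt A}\quad\text{when }s_k\le\bar s-\delta,$$
and the same bound for $1-\pi_2$ at $\bar s$. The steps that start above $\bar s-\delta$ move $\zeta$ by at most $\delta C(1+r)$ in total.

For large $A$, the sequence $(\zeta_k)$ is thus admissible, with $k_0$ the first index for which $s_{k_0}>\bar s-\delta$. The first $p$ coordinates of the output are also within $\xi$ of $m^{q_2}_{\bar s}(\zeta_K)$. By Lemma 3, their $L^2$ error on this event is at most $5\xi$.

Fix such an $A$, large enough also for the required bounds on $w$ and $\nu$. Then choose $N$ so large that the complementary event and the clock output each contribute at most $\xi$. The total error is at most $7\xi$ for every schedule.

**The zero-signal start.** Apply Lemma 3 with $\tau=1$. Use a single clock coordinate, with unit vector $e$, and take $\nu_j=\delta_{\theta_j/N}$ and $V(s)=\underline s\,s$. Call the resulting mixture $\mu'$.

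Suppose first that the iteration starts from $(z,z'+\underline sN)$. The clock drift and output are at most $\theta_2/N$. Moreover, uniformly over schedules and steps,
$$\log\Lambda_s^{\nu_j}(\chi)=\frac{s\theta_j\chi}N-\frac{s^2\theta_j^2}{2N^2}\longrightarrow\theta_jV(s).$$
The preceding argument applies and gives error $7\xi$. Fix its parameters, with $N>|\mathbb E_{\mu'}X|$.

To produce this starting point, let $\tilde\mu=(1-t)\mu'+t\delta_a$, where
$$ta=Ne-(1-t)\mathbb E_{\mu'}X.$$
This distribution has mean $Ne$, so its zero-signal start is exactly $(z,z'+\underline sN)$. As $t\to0$, we have $|a|\to\infty$ while $t|a|$ stays bounded.

At a state $x$ and a level $s\in[\underline s,\bar s]$, Jensen's inequality gives $\Lambda_s^{\mu'}(x)\ge e^{-C(1+|x|)}$. For $t\le1/2$, the posterior odds of $a$ are therefore at most
$$2t\exp\big(\bar s|x||a|-\tfrac12\underline s^2|a|^2+C(1+|x|)\big).$$
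This bound has two consequences. First, $m_s^{\tilde\mu}\to m_s^{\mu'}$ uniformly in $s$ and on bounded sets. Second, the odds are at most $2t$ unless $|a|\le C'(1+|x|)$. Since $t|a|$ is bounded, (9) holds for $\tilde\mu$ uniformly in $t$.

The denoiser $m_s^{\mu'}$ is locally Lipschitz. The discrete Grönwall inequality thus gives convergence of the outputs on bounded sets of seeds, uniformly over schedules. The uniform growth bound upgrades this to convergence in $L^2$. A sufficiently small $t$ completes the proof. ∎

### A.6 The Counterexample

**Proof of Corollary 1.** Apply Prop 5 to $\mu=\gamma_2$ and the angle-doubling map $S$. Write $\mu_0=\gamma_2\otimes\delta_0$. We verify each property as $\xi\to0$.

*Property 1.* The denoiser of $\mu_0$ is the linear map $m_s^0(\zeta)=\frac s{1+s^2}(\zeta_1,\zeta_2,0)$. It is optimal when $X$ is drawn from $\mu_0$. Orthogonality of conditional expectation therefore gives
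$$\mathbb E|m_s(Y_s)-m_s^0(Y_s)|^2=\mathbb E|X-m_s^0(Y_s)|^2-\mathbb E|X-m_s(Y_s)|^2\le w\,\mathbb E_{X\sim\nu}|X-m_s^0(Y_s)|^2\le2\xi.$$
So $\epsilon_s$ is within $\bar s\sqrt{2\xi}$ of a linear map.

For the second assertion, append further zero coordinates. On these coordinates $\epsilon_s$ is the identity and $D$ and $T$ vanish. The variance of the odd part of $\epsilon_s$ grows without bound. Its even part is unchanged and, by (9), has bounded variance uniformly in $s\in[\underline s,\bar s]$. Enough padding gives the claim without affecting the other properties.

*Property 2.* Since $S$ preserves $\gamma_2$, the output law is within $\xi$ of $\mu_0$ in $W_2$. Coupling the common mass identically gives $W_2^2(\tilde\mu,\mu_0)\le6\xi$.

*Property 3.* Since $S$ is even, $\|D(z)-D(-z)\|_{L^2}\le2\xi$. Also, $\operatorname{Var}D\ge(\sqrt2-\xi)^2$. Hence
$$1-\rho(D)=\frac{\mathbb E|D(z)-D(-z)|^2}{2\operatorname{Var}D}\le\frac{2\xi^2}{(\sqrt2-\xi)^2}.$$

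*Property 4.* For $i=1,2$, the loss incurred on the component $\mu_0$ alone gives $\ell_{e_i}(s)\ge(1-\xi)s^2/(1+s^2)$. By monotone convergence, $\liminf_{\xi\to0}b(e_i)\ge1$. Since $\operatorname{Var}X\le2+\xi$, inequality (6) gives $\rho(T)\to-1$. ∎

## B LIMITATIONS

All results concern exact scores, so they do not contradict measurements on trained networks. Prop 5 is a worst-case construction. Its dimension is large and depends on the accuracy and on the endpoints of the schedule. It works by keeping the sampler in regions that are atypical for the noisy data.

We have not determined whether $\rho(T)\le0$ for every distribution under the exact flow (3). Prop 2 gives a sufficient condition. Our counterexample does not extend to that flow, because its trajectories have the correct marginal at every noise level.
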